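# Tight Approximation Ratios for a Single-Source Split-Pipe Water Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-pipe model for sizing a looped water distribution network can be solved globally by branch-and-bound. We ask how near to the optimum one can get in polynomial time. We treat new networks with one source, arbitrary topology, minimum but no maximum heads, and a common finite pipe catalog that satisfies an economies-of-scale condition. Every link must be built, and the flows obey the hydraulic equations exactly. The answer involves an index $\kappa$ that is at most the number of demand nodes and at most $1+\ln(\text{total demand}/\text{least positive demand})$.

If the source has no free head to spare, and head can be bought without limit at a linear price, we obtain the ratio $O(\kappa)$ for arbitrary elevations. For gravity-fed networks with a sufficiently large top pipe size we obtain $O((\kappa\Delta)^{\alpha/p})$. Here $\Delta$ is the spread of the allowable head losses, $p$ is the flow exponent, and $\alpha$ is the growth exponent of the prices. With the catalog part of the input, both ratios are optimal up to constant factors as functions of $\kappa$ and $\Delta$, unless P = NP.

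**Key words:** Water distribution systems, network design, approximation algorithms, lower bounds, Dirichlet eigenvalue.

## 1. Introduction

A water distribution network must deliver given demands at adequate pressure, and its designer chooses the pipe sizes and the source head. In the split-pipe model of Alperovits and Shamir (1977), each link is a series of segments of commercial sizes. This model is nonconvex once the network has loops, and for many years its solutions came with no measure of their quality.

Eiger *et al.* (1994) and Sherali and Smith (1997) supplied such a measure by branching on the flows, the latter with linear programming bounds from the Reformulation-Linearization Technique. On their eight-link test problems the initial bound is about half the optimum, and they left the treatment of large networks to later work. Stronger relaxations for this model and for discrete versions of it followed (Sherali *et al.*, 2001; Raghunathan, 2013; Tasseff *et al.*, 2020; Börner *et al.*, 2025). The discrete version is NP-hard (Yates *et al.*, 1984). These results do not say how small a gap can be guaranteed with polynomial effort.

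Guarantees are known for neighboring problems. Single-source buy-at-bulk design has constant-factor algorithms (Guha *et al.*, 2001; Talwar, 2002), as does single-source routing with a fixed charge and a convex energy cost (Bansal *et al.*, 2012). Neither has pressure constraints. Chan *et al.* (2019) give an 8-approximation for minimizing the effective resistance of one source–sink pair, with unit costs and unit resistances. Klimm *et al.* (2026) treat nonlinear laws, to our knowledge also for one pair. Lau and Zhou (2022) round spectral constraints at an additive cost that grows with the number of nodes. Wallisch *et al.* (2026) approximate the total power loss of radial electrical networks.

The split-pipe model combines four difficulties:

- Prices exhibit economies of scale.
- There is a largest size, so water may have to follow several parallel routes.
- There is a smallest size, so unwanted links cannot be closed.
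- Pressure is constrained at every node, and enlarging one pipe can lower the pressure elsewhere.

This paper handles all four together. For new single-source networks with a common catalog, economies of scale and no maximum heads, we determine the order of the best polynomial-time ratio in two cases: pumped systems, and gravity systems with a sufficiently large top size. We know of no earlier published result of this kind for the model. The algorithm needs no flow bounds, flow directions or branching. It replaces the hydraulics by an eigenvalue constraint, and its main step solves the resulting nonconvex problem within constant factors in both cost and eigenvalue.

Several ingredients are borrowed. Proposition 1 is a network form of the inequality of Barta (1937). Proposition 2 uses Stampacchia's truncation method, in the spirit of the comparisons between torsion function and eigenvalue of van den Berg and Carroll (2009). Section 4.1 adapts the cable pruning of Guha *et al.* (2001) and the filtering of Ravi and Salman (1999) and Gupta *et al.* (2001). Grouping demand along a tree before routing it at convex cost appears in Bansal *et al.* (2012). The two-path gadget of Section 5 is of the type used by Guruswami *et al.* (2003).

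Section 2 gives the model and the theorems. Sections 3 and 4 develop the relaxation and the algorithm, Section 5 proves hardness, and Section 6 concludes.

## 2. Model Formulation and Main Results

All data are rational. We use the following notation.

- $G=(N,A)$: a connected undirected network with source $s$ and link lengths $L_e>0$. We write $L(A')$ for the total length of $A'\subseteq A$, and $\operatorname{dist}$ for shortest-path distance.
- $d_t\ge0$: the demand at node $t\ne s$. The total is $D>0$, and the $n$ nodes with $d_t>0$ are the *demand nodes*.
- $p\ge1$: the fixed flow exponent ($1.852$ for the Hazen–Williams law). We put $q=1+1/p\in(1,2]$.
- $0<c_1\le\dots\le c_K$ and $0<Y_1<\dots<Y_K$: the prices per unit length and the *conveyances* of the pipe sizes. A flow $Q$ in size $k$ loses head $(Q/Y_k)^p$ per unit length.
- $B_t$: the fixed source head minus the minimum head required at $t$.
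- $H$: the additional source head, with unit price $c_s>0$.

A *design* $x$ gives each link segment lengths $x_{ek}\ge0$ with $\sum_kx_{ek}=L_e$. Its pipe cost is $P(x)=\sum_{e,k}c_kx_{ek}$. Its link conveyances $y_e$ are defined by $L_ey_e^{-p}=\sum_kx_{ek}Y_k^{-p}$.

A *test vector* is any $u\in\mathbb R^N$ with $u_s=0$. For $e=\{i,j\}$ let $\nabla_eu=|u_i-u_j|$, and define
$$E_y(u)=\sum_{e\in A}y_eL_e^{-1/p}(\nabla_eu)^q .$$
The head losses $v=v(x)$ from the source to the nodes form the unique test vector minimizing $E_y(v)/q-\sum_td_tv_t$. Indeed, the optimality conditions are the continuity equations for the flows
$$Q_e=y_e(\nabla_ev/L_e)^{1/p},$$
directed toward the larger value of $v$.

We use the following standard facts. The losses are nonnegative. The flow decomposes into paths from $s$ along which $v$ strictly increases, so $Q_e\le D$. The maximum loss $U(x)=\max_tv_t$ is attained at a demand node.

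The design problem is
$$\textbf{NOP}:\quad\text{minimize } P(x)+c_sH\quad\text{subject to}\quad v_t(x)\le B_t+H\ \ (t\ne s),\quad H\ge0 .$$
This is the model of Sherali and Smith (1997) with one source, one price list, no retained old pipes, and no upper bounds on heads or flows. We consider two kinds of instance.

- In a *pumped* instance, $B_t\le0$ for all $t$. The elevations are otherwise arbitrary.
- In a *gravity* instance, $H$ is fixed at zero and all $B_t>0$. We put $\Delta=B_{\max}/B_{\min}$, and call the catalog *ample* if $L(A)(D/Y_K)^p\le B_{\min}/2$.

Let $f(y)=\min\{c_k:Y_k\ge y\}$ for $0\le y\le Y_K$. We assume economies of scale in the form
$$f(y')\le\gamma\,(y'/y)^\alpha f(y)\qquad(0<y\le y'\le Y_K),\tag{1}$$
where $\gamma\ge1$ and the rational $\alpha\in(0,1]$ are fixed.

Finally, with the positive demands in nondecreasing order, define the *harmonic index*
$$\kappa=\sum_{j=1}^n\frac{d_j}{d_1+\dots+d_j}\ \le\ \min\{n,\ 1+\ln(D/d_1)\}.$$
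Below, $C$ denotes a constant depending only on $p$ and $\gamma$. All algorithms are deterministic.

THEOREM 1. *Under (1), one can compute in polynomial time a list of designs, each using one size per link, with the following property. For every design $x^*$, some listed design $x$ satisfies*
$$P(x)\le C\,P(x^*),\qquad U(x)\le C\kappa\,U(x^*).$$
*Moreover, for every $\tau>0$, the nodes with $v_t(x)>C\tau U(x^*)$ hold at most a fraction $\exp(1-\tau)$ of the demand.*

THEOREM 2. *Under (1), one can compute in polynomial time a feasible solution of NOP whose cost is at most*

*(a) $C\kappa$ times the optimum, for pumped instances;*

*(b) $C(\kappa\Delta)^{\alpha/p}$ times the optimum, for gravity instances with an ample catalog.*

THEOREM 3. *Suppose that P $\ne$ NP. There is an $\varepsilon>0$, depending only on $p$, such that the following holds for every $n\ge2$ and every rational $\Delta\ge1$. Consider instances with $n$ demand nodes, so that $\kappa\le n$, whose catalog is part of the input and satisfies (1) with $\gamma=4$. No polynomial-time algorithm achieves*

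*(a) the ratio $\varepsilon n$ on the pumped instances, even if all $B_t=0$;*

*(b) the ratio $\varepsilon(n\Delta)^{\alpha/p}$ on the gravity instances with spread $\Delta$ and an ample catalog.*

REMARK 1 (*Typical Parameters*). Under the Hazen–Williams law, conveyance is proportional to $(\text{diameter})^{4.87/1.852}$. The fourteen-size price list in Table 2 of Sherali and Smith (1997) then satisfies (1) with $\alpha=1$ and $\gamma=3$. Prices proportional to $(\text{diameter})^{1.5}$ give $\alpha/p\approx0.31$. For equal demands, $\kappa\le1+\ln n$. □

## 3. Design of a Relaxation without Flow Variables

In Sections 3 and 4 we choose the unit of flow so that $Y_K=1$. For *masses* $m_t\ge0$ on $N\setminus\{s\}$, let $\|u\|_m=(\sum_tm_t|u_t|^q)^{1/q}$. We say that $y\ge0$ *supports* $m$ if
$$\|u\|_m^q\le E_y(u)\quad\text{for every test vector }u.\tag{2}$$
This says that the first Dirichlet eigenvalue of a weighted $q$-Laplacian is at least one. Unlike the pressure constraints, (2) is preserved when pipes are enlarged.

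Put $\operatorname{cost}(y)=\sum_eL_ef(y_e)$, which is the pipe cost of rounding $y$ up to catalog sizes. The relaxation is
$$\nu(m)=\min\{\operatorname{cost}(y):y\in[0,1]^A\text{ supports }m\},$$
with $\nu(m)=\infty$ if there is no such $y$.

We shall repeatedly use the following form of Hölder's inequality. For a walk $\Pi$ from $i$ to $j$ and any numbers $h_e>0$,
$$|u_i-u_j|^q\le\Big(\sum_{e\in\Pi}\nabla_eu\Big)^q\le\Big(\sum_{e\in\Pi}h_e\Big)^{1/p}\sum_{e\in\Pi}h_e^{-1/p}(\nabla_eu)^q.\tag{3}$$

PROPOSITION 1. *If $U(x)\le U$, then $\nu\big((2U)^{-1/p}d\big)\le2P(x)$.*

*Proof.* Decompose the flow of $x$ into paths, and apply (3) to each path with $h_e=\nabla_ev$. These numbers sum to at most $U$ along a path. Weighting each path by its flow and adding gives
$$\|u\|_d^q\le U^{1/p}\sum_{e:Q_e>0}Q_e(\nabla_ev)^{-1/p}(\nabla_eu)^q\le U^{1/p}E_y(u).$$
On each link choose a median size $k$, so that sizes at most $k$ and sizes at least $k$ each cover half the length or more. Then $Y_k\ge2^{-1/p}y_e$, and $c_kL_e$ is at most twice the cost of the link. The vector of these median conveyances proves the claim. □

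The next result is a converse. Its set $O$ will be empty except in the proof of Theorem 2(b).

PROPOSITION 2. *Let a design $x$ have conveyances $y$ and losses $v$, and let $O\subseteq A$ and $W>0$. Suppose that $\|u\|_d^q\le W^{1/p}E_y(u)$ for every test vector with $\nabla_eu=0$ on $O$. Then*
$$U(x)\le\kappa W+\sum_{e\in O}\nabla_ev .$$
*If $O=\emptyset$, the nodes with $v_t>\tau W$ have total demand at most $D\exp(1-\tau)$.*

*Proof.* Each link of $O$ defines the interval between the values of $v$ at its ends. Let $v'_t$ be the measure of the part of $[0,v_t]$ outside these intervals. Then $v_t\le v'_t+\sum_{e\in O}\nabla_ev$.

For $h\ge0$, the test vector $u=(v'-h)^+$ is a nondecreasing 1-Lipschitz function of $v$, with $\nabla_eu=0$ on $O$. The continuity equations therefore give
$$E_y(u)\le\sum_eQ_e\nabla_eu=\sum_td_tu_t=:S(h).$$
Let $D(h)$ be the demand at the nodes with $v'_t>h$. By Hölder's inequality and the hypothesis,
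$$S(h)^q\le D(h)^{1/p}\|u\|_d^q\le (D(h)W)^{1/p}S(h).$$
Hence
$$S(h)\le W\,D(h).\tag{4}$$

Number the demand nodes so that $v'_1\ge\dots\ge v'_n$, and put $v'_{n+1}=0$. Let $D_j=d_1+\dots+d_j$, and let $\bar v_j$ be the demand-weighted mean of $v'_1,\dots,v'_j$. Taking $h=v'_{j+1}$ in (4) gives $\bar v_j-v'_{j+1}\le W$. Thus $\bar v_n\le W$, and for $j<n$,
$$\bar v_j-\bar v_{j+1}=\frac{d_{j+1}}{D_{j+1}}(\bar v_j-v'_{j+1})\le W\frac{d_{j+1}}{D_{j+1}}.$$
Adding yields $v'_1\le W\sum_jd_j/D_j$.

This sum is largest when the demands are in nondecreasing order. To see this, let adjacent demands $a\le b$ follow a prefix of total $z$. The order $(a,b)$ exceeds the order $(b,a)$ by
$$\frac{ab}{z+a+b}\Big(\frac1{z+a}-\frac1{z+b}\Big)\ge0 .$$
So $v'_1\le\kappa W$, which proves the first assertion.

For the second, $S'=-D(h)\le-S/W$ almost everywhere, so $S(h)\le WD\exp(-h/W)$. Since $W\,D(h+W)\le S(h)$, the assertion follows for $\tau\ge1$. It is trivial for $\tau<1$. □

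## 4. Approximation Algorithm

Fix rational masses $m$, and call the nodes with $m_t>0$ *terminals*. We approximate $\nu(m)$ in three steps. The first ignores the limit on pipe size. The second gathers the masses at selected nodes. The third joins these nodes to the source by mains of the largest size. Because $p$ is a fixed rational, all comparisons involving fractional powers below can be made exactly by raising both sides to an integer power.

### 4.1. Step 1: Choosing Price Classes

For each size $k$, let $\sigma$ be the least integer power of 2 with $\sigma\ge c_k$, and let $a$ be the least integer power of 8 with $a^q\ge c_k/Y_k$. Keep the distinct pairs $(\sigma,a)$ that are componentwise minimal. They can be listed as $(\sigma_0,a_0),\dots,(\sigma_J,a_J)$, with $\sigma_{j+1}\ge2\sigma_j$ and $a_{j+1}\le a_j/8$. By (1), for all $j$ and all $y\in[0,1]$,
$$c_Ky/\gamma\le f(y)\le\gamma(\sigma_j+a_j^qy),\qquad c_K\le\gamma a_J^q .\tag{5}$$

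A *labeling* is a map $\lambda:A\to\{0,\dots,J\}$. Let $z_t$ be the distance from $s$ to $t$ under the lengths $a_{\lambda(e)}L_e$, and put
$$\Phi(\lambda)=\sum_e\sigma_{\lambda(e)}L_e,\qquad\Psi(\lambda)=\Phi(\lambda)+\sum_tm_tz_t^q .$$

We need two published facts.

**(F1)** (Goemans and Bertsimas, 1993.) Let $s\in S\subseteq N$. If capacities $\xi\ge0$ admit a unit flow from $s$ to each node of $S$ separately, then a minimum spanning tree of $S$ under $\operatorname{dist}$ has length at most $2\sum_eL_e\xi_e$.

**(F2)** (Khuller *et al.*, 1995.) In a connected rooted graph with nonnegative lengths, one can find in polynomial time a spanning tree of at most twice the minimum length in which every distance to the root is at most three times the original distance.

PROPOSITION 3. *A labeling with $\Psi(\lambda)\le C_1\nu(m)$ can be found in polynomial time, where $C_1$ is an absolute constant.*

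*Proof.* **(i) We have $\min\Psi\le66\,\nu(m)$.** Suppose $\nu(m)<\infty$, and take an optimal $y$, rounded up to catalog sizes. Give each link of size $k$ a label $j$ with $\sigma_j\le2c_k$ and $a_j^q\le64c_k/Y_k$. Then $\Phi(\lambda)\le2\nu(m)$. Using $z$ as a test vector in (2),
$$\sum_tm_tz_t^q\le E_y(z)\le\sum_ey_eL_ea_{\lambda(e)}^q\le64\,\nu(m).$$

**(ii) A convex program.** For $j=1,\dots,J$, introduce capacities $\xi^j\in[0,1]^A$ and, for each terminal $t$, a probability vector $\pi^j_t$ on $N$. Require, separately for each $j$ and $t$, that $\xi^j$ admit a flow from $s$ delivering $\pi^j_{ti}$ to every node $i\ne s$. Put
$$r_t^j=\sum_i\pi^j_{ti}\operatorname{dist}(t,i),\qquad r_t^{J+1}=\operatorname{dist}(t,s),\qquad\zeta_t=\sum_{j=0}^Ja_jr_t^{j+1}.$$
The program minimizes
$$\Gamma=\phi+\sum_tm_t\zeta_t^q,\qquad\text{where }\ \phi=\sigma_0L(A)+\sum_{j\ge1}\sigma_j\sum_eL_e\xi_e^j .$$

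We claim that $\min\Gamma\le4\min\Psi$. Let $\phi^\circ,\zeta^\circ$ come from an optimal point, and put $w_t=qm_t(\zeta_t^\circ)^{q-1}$ at terminals and $w_t=0$ elsewhere. Take any labeling $\lambda$ and a shortest-path tree $T$ realizing its distances $z$. Let $w(T_e)$ be the total weight beyond link $e$ in $T$.

Relabel each $e\in T$ by the largest $j$ minimizing $\sigma_j+a_jw(T_e)$, and label the other links 0. Call this labeling $\lambda'$, and let $z'$ be its distances within $T$. Comparing link by link,
$$\Phi(\lambda')+w\cdot z'\le\Phi(\lambda)+w\cdot z .$$
The weights $w(T_e)$, and hence the new labels, are nondecreasing toward $s$. So for $j\ge1$, the links with $\lambda'\ge j$ form a subtree containing $s$, possibly $s$ alone. Let $\xi^j$ be its indicator vector, and concentrate $\pi_t^j$ on its first node along the path from $t$ to $s$.

This point is feasible. The number $r_t^{j+1}$ is at most the length of the links with label at most $j$ on that path. Summing geometric series gives $\phi\le2\Phi(\lambda')$ and $\zeta_t\le2z'_t$. First-order optimality now yields
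$$\phi^\circ+w\cdot\zeta^\circ\le2\Phi(\lambda)+2\,w\cdot z .$$
By convexity, $m_t(\zeta_t^\circ)^q\le m_t(2z_t)^q+w_t(\zeta_t^\circ-2z_t)$. Adding these inequalities gives $\min\Gamma\le2\Phi(\lambda)+2^q\sum_tm_tz_t^q\le4\Psi(\lambda)$, as claimed.

Each $\zeta_t$ lies between $a_J\min_eL_e$ and $2a_0L(A)$. On this range, $\zeta^q$ is within a factor 2 of a rational convex piecewise linear minorant with polynomially many pieces. One linear program therefore gives a feasible point with $\Gamma\le8\min\Psi$.

**(iii) Rounding.** Fix $j\in\{1,\dots,J\}$ and omit the superscript. Declare $s$ a *center*, with $r_s=0$. Scan the terminals by nondecreasing $r_t$, and make $t$ a center if $\operatorname{dist}(t,t')>3r_t+3r_{t'}$ for all earlier centers $t'$. The set $S_j$ of centers satisfies $\operatorname{dist}(t,S_j)\le6r_t$ for every terminal $t$.

Let $t\ne s$ be a center. A ball about $t$ with radius in $[2r_t,3r_t)$ excludes $s$, and by Markov's inequality it holds at least half of $\pi_t$. Its boundary thus has capacity at least $1/2$. The balls of radius $3r_t$ about the centers are disjoint, even when links are viewed as continuous segments. Integrating over the radii gives
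$$\sum_{t\in S_j}r_t\le2\sum_eL_e\xi_e .$$
For each center $t\neq s$ and each node $i$, add capacity $\pi_{ti}$ along a shortest path from $i$ to $t$. The new capacities admit a unit flow to each center and cost at most $3\sum_eL_e\xi_e$. By (F1), $S_j$ has a spanning tree of length at most $6\sum_eL_e\xi_e$.

Put $S_{J+1}=\{s\}$. Apply (F2) to the complete graph on $S_j\setminus S_{j+1}$ and one root, where the lengths are given by $\operatorname{dist}$ and the root represents $S_{j+1}$. Its minimum spanning tree is no longer than that of $S_j$, because $s\in S_j\cap S_{j+1}$. Replace the edges of the resulting tree by shortest paths. This gives a link set $A_j$ with $L(A_j)\le12\sum_eL_e\xi^j_e$, in which each $i\in S_j$ reaches $S_{j+1}$ within length $3\operatorname{dist}(i,S_{j+1})$. The last property also holds for $S_0=N$ and $A_0=A$.

Let $\lambda(e)$ be the largest $j$ with $e\in A_j$. Then $\Phi(\lambda)\le12\phi$. From a terminal $t$, follow the paths just described to $S_1,S_2,\dots,S_{J+1}$. Let $l_j$ be the total length traveled on reaching $S_{j+1}$, with $l_{-1}=0$. Then
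$$l_j\le l_{j-1}+3\big(l_{j-1}+6r_t^{j+1}\big)=4l_{j-1}+18r_t^{j+1}.$$
Multiplying by $a_j$ and summing gives $\sum_ja_jl_j\le\frac12\sum_ja_jl_j+18\zeta_t$. Hence $z_t\le\sum_ja_jl_j\le36\zeta_t$, and $\Psi(\lambda)\le36^2\,\Gamma$. Together with (i) and (ii), this proves the proposition. □

### 4.2. Step 2: Gathering the Masses

PROPOSITION 4. *Given a labeling $\lambda$, one can compute in polynomial time a vector $y^1\in[0,1]^A$ and masses $M$, with support $I\subseteq N\setminus\{s\}$, such that*
$$\operatorname{cost}(y^1)\le2\gamma\Psi(\lambda),\tag{6a}$$
$$\big|\,\|u\|_m-\|u\|_M\big|\le3E_{y^1}(u)^{1/q}\quad\text{for every test vector }u,\tag{6b}$$
$$\sum_{i\in I}M_i^{-p}\le2\sum_eL_ey^1_e .\tag{6c}$$

*Proof.* Let $T$ be a shortest-path tree for $\lambda$, and write $a_e=a_{\lambda(e)}$. Choose rational weights with $m_tz_t^{1/p}\le w_t\le2m_tz_t^{1/p}$. The links with $w(T_e)>a_J^{1/p}$ form a subtree $R$ containing $s$, possibly $s$ alone. Set
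$$y^1_e=1\ \text{ on }R,\qquad y^1_e=w(T_e)\,a_e^{-1/p}\le1\ \text{ on }T\setminus R,\qquad y^1_e=0\ \text{ elsewhere}.$$
By (5), $f(y^1_e)\le\gamma(\sigma_{\lambda(e)}+a_ew(T_e))$ on all of $T$, and $f(0)\le\gamma\sigma_{\lambda(e)}$ elsewhere. Since
$$\sum_{e\in T}a_eL_ew(T_e)=\sum_tw_tz_t\le2\sum_tm_tz_t^q,$$
we obtain (6a).

Move each mass $m_t$ toward $s$ along $T$ to the first node $t'$ of $R$. Inequality (3) with $h_e=a_eL_e$ gives
$$\sum_tm_t|u_t-u_{t'}|^q\le\sum_{e\in T\setminus R}w(T_e)(a_eL_e)^{-1/p}(\nabla_eu)^q\le E_{y^1}(u).\tag{7}$$

Next take a closed walk $s=i_0,i_1,\dots,i_h=s$ that traverses each link of $R$ twice. Place the mass now at each node at one of its occurrences. Let $\mu_a$ be the mass at position $a$, and let $l(a,b)$ be the length of the walk between positions $a$ and $b$. Starting from $a=0$, find the least $b$ with $a\le b<h$ and
$$(\mu_a+\dots+\mu_b)^p\;l(a,b+1)\ge1 .\tag{8}$$
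Move the masses at positions $a,\dots,b$ to $i_b$, and restart at $b+1$. When no such $b$ exists, move the remaining masses to position $b=h$ and stop.

In every block, $(\mu_a+\dots+\mu_{b-1})\,l(a,b)^{1/p}<1$. Let $t''$ be the final location of $m_t$. Applying (3) with $h_e=L_e$ within each block gives
$$\sum_tm_t|u_{t'}-u_{t''}|^q\le2\sum_{e\in R}L_e^{-1/p}(\nabla_eu)^q\le2E_{y^1}(u).\tag{9}$$
Let $M_i$ be the total mass that ends at $i\ne s$. Minkowski's inequality, (7) and (9) give (6b). Each $i\in I$ ends a block satisfying (8), so $M_i^{-p}\le l(a,b+1)$. These portions of the walk do not overlap, which gives (6c). □

### 4.3. Step 3: Laying the Mains

For integer demands $b_i\ge1$, $i\in I$, consider an auxiliary integer flow problem with source $s$. The $k$-th unit sent through link $e$, in either direction, costs $L_e\lceil k^p\rceil$. This convex-cost problem is solvable in polynomial time (Ahuja *et al.*, 1993, Chapter 14).

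Let $F_e\ge0$ be the magnitudes of an optimal flow. Let $\omega_i$ be the distance from $s$ to $i$ in its residual network. This is the increase in the optimal cost caused by one more unit of demand at $i$, so it depends only on $b$. Two properties of $\omega$ are needed.

First, the triangle inequalities in the residual network give
$$L_eF_e^p\le\nabla_e\omega\le L_e\lceil(F_e+1)^p\rceil,\tag{10}$$
and show that $\omega$ increases in the direction of flow.

Second, $\omega$ is nondecreasing in $b$. Indeed, augmenting one unit along a shortest path preserves optimality and leaves all reduced costs with respect to the old $\omega$ nonnegative. Hence no distance decreases.

Put $\Theta=\lceil2^{p+9}\rceil$.

**Doubling procedure.**

1. Set $b_i=1$ for all $i\in I$.
2. If some $b_i>5\Theta^pL(A)/\min_eL_e$, report that $\nu(m)=\infty$ and stop. Otherwise compute $F$ and $\omega$.
3. If some $i\in I$ has $M_i\omega_i^{1/p}>\Theta b_i$, double this $b_i$ and return to 2.
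4. Output $y$, where $y_e=1$ if $F_e\ge1$ and $y_e=y_e^1$ otherwise, rounded up to catalog sizes.

PROPOSITION 5. *There is a constant $C_0=C_0(p,\gamma)\ge1$ such that, in polynomial time, Steps 1–3 either report correctly that $\nu(m)=\infty$, or output a vector $y$ that supports $m/C_0$ and satisfies $\operatorname{cost}(y)\le C_0\,\nu(m)$.*

*Proof.* The stopping test allows only polynomially many doublings.

*Support.* Suppose that $y$ is output, so that $M_i\le\Theta b_i\omega_i^{-1/p}$ for all $i\in I$. Decompose $F$ into unit paths, $b_i$ of which end at $i$. Apply (3) to each path with $h_e=\nabla_e\omega$. By (10),
$$\|u\|_M^q\le\Theta\sum_{i\in I}b_i\omega_i^{-1/p}|u_i|^q\le\Theta\sum_{e:F_e\ge1}F_e(\nabla_e\omega)^{-1/p}(\nabla_eu)^q\le\Theta E_y(u).$$
By (6b), $\|u\|_m\le(\Theta^{1/q}+3)E_y(u)^{1/q}$. So $y$ supports $m/(16\Theta)$.

*Cost.* Suppose that $\nu(m)<\infty$, and let $y^*$ attain it. Put $\bar y=\max(y^*,y^1)$ and $V=\sum_eL_e\bar y_e\le L(A)$. By (6b) and (5),
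$$\|u\|_M^q\le16E_{\bar y}(u),\qquad c_KV\le\gamma\big(\nu(m)+\operatorname{cost}(y^1)\big).\tag{11}$$
Consider any vector $b$ reached by the procedure, with its $F$ and $\omega$, and let
$$\Xi=\sum_{i\in I}b_i\omega_i=\sum_eF_e\nabla_e\omega\ \ge\ \sum_eL_eF_e^{p+1}.$$
By (10), $\nabla_e\omega\le L_e$ if $F_e=0$, and $\nabla_e\omega\le2L_e(2F_e)^p$ otherwise. Since $\bar y\le1$,
$$E_{\bar y}(\omega)\le V+2^{p+3}\,\Xi .\tag{12}$$

If $b_i$ has ever been doubled, the monotonicity of $\omega$ gives $b_i\le2M_i\omega_i^{1/p}/\Theta$. The same holds if $b_i$ is currently eligible for doubling. In the remaining case, $b_i=1$ and $\omega_i\le\Theta^pM_i^{-p}$. So in all cases
$$b_i\omega_i\le\Theta^pM_i^{-p}+\frac2\Theta M_i\omega_i^q .$$
Sum over $i$, and use (6c), (11) with $u=\omega$, and (12):
$$\Xi\le2\Theta^pV+\frac{32}\Theta\big(V+2^{p+3}\Xi\big).$$
The coefficient of $\Xi$ on the right is at most $1/2$. Hence $\Xi\le5\Theta^pV$.

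Since $\omega_i\ge\min_eL_e$ for $i\in I$, the procedure never reports $\nu(m)=\infty$. The links with $F_e\ge1$ have total length at most $\Xi$, so
$$\operatorname{cost}(y)\le\operatorname{cost}(y^1)+5\Theta^pc_KV .$$
Now (11), (6a) and Proposition 3 complete the proof. □

### 4.4. The Approximation Guarantees

*Proof of Theorem 1.* Every design $x^*$ satisfies
$$\min_eL_e\cdot(D/|A|)^p\le U(x^*)\le L(A)(D/Y_1)^p .$$
Let $\theta$ be the power of 2 with $\theta\le(2U(x^*))^{-1/p}<2\theta$. These bounds leave polynomially many candidates for $\theta$. Apply Proposition 5 to $m=\theta d$ for each candidate, and list the outputs.

Each output $x$ satisfies the hypothesis of Proposition 2 with $O=\emptyset$ and $W=(C_0/\theta)^p$. For the correct $\theta$, Proposition 1 gives $\nu(\theta d)\le2P(x^*)$. So there is an output for this $\theta$, and
$$P(x)\le2C_0P(x^*),\qquad W\le2(2C_0)^p\,U(x^*).\tag{13}$$
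Proposition 2 gives both assertions about losses. □

*Proof of Theorem 2.* (a) Let $\bar B=\max_t(-B_t)\ge0$. Pair each listed design with a rational $H$ between $\bar B+\kappa W$ and twice that value. Each pair is feasible by Proposition 2, and we return the cheapest. An optimal solution $(x^*,H^*)$ has $H^*\ge\max\{\bar B,U(x^*)\}$, because $v\ge0$ and all $B_t\le0$. The ratio $C\kappa$ follows from (13).

(b) Ampleness makes the design that uses only the largest size feasible. Let $x^*$ be optimal, so that $U(x^*)\le B_{\max}$. Choose a rational $\theta$ with $\theta\le(2B_{\max})^{-1/p}<2\theta$. Propositions 1 and 5 give a vector $y$ that supports $\theta d/C_0$ and costs at most $2C_0P(x^*)$.

Choose a rational $\eta$ between $(C_0/\theta)(2\kappa/B_{\min})^{1/p}$ and twice that value. Then $1\le\eta=O((\kappa\Delta)^{1/p})$. Let $x$ be obtained by rounding $\min(\eta y_e,1)$ up to a catalog size on each link. By (1),
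$$P(x)\le2\gamma C_0\,\eta^\alpha P(x^*).$$
Proposition 2 applies with $O=\{e:\eta y_e>1\}$ and $W=B_{\min}/(2\kappa)$. The links of $O$ have the largest size and carry at most $D$ each. By ampleness their losses total at most $B_{\min}/2$. Hence $U(x)\le B_{\min}$, and $x$ is feasible. □

## 5. Hardness of Approximation

*Proof of Theorem 3.* We reduce from 3-SAT. Put $r=n-1$ and $\beta=\alpha/p$, and take $\Delta=1$ in case (a).

**The gadget.** For a formula with $l$ variables and $h$ clauses, take nodes $b_0,\dots,b_l$ and $g_0,\dots,g_h$. Join $b_{j-1}$ to $b_j$ by two branches of *long* links. One branch passes through a node for each positive occurrence of variable $j$, and the other through a node for each negative occurrence. Each branch also has one dummy node. Join every occurrence node of clause $j$ to $g_{j-1}$ and $g_j$ by *short* links.

The formula is satisfiable if and only if the gadget contains two node-disjoint paths, one from $g_0$ to $g_h$ using only short links and one from $b_0$ to $b_l$. Indeed, the first path visits every $g_j$ and an occurrence in every clause. The second must then traverse one whole branch for each variable. Making the literals on those branches false satisfies the formula. Conversely, a satisfying assignment routes the first path through true occurrences and the second through the false branches.

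**The network.** Add a *feed* link $b_0g_0$, and let $\Lambda$ be the number of links now in the gadget. Chain $r$ copies, so that copy $i$ has $b_0=s_{i-1}$ and $b_l=s_i$, with $s_0=s$. Let $t_i$ be the node $g_h$ of copy $i$.

Let $\rho$ be the least power of 2 with $\rho\ge(8\Lambda)^pr^2\Delta$ for which $\rho^{1/p}$ and $\rho^{1/\alpha}$ are integers. For $i=1,\dots,r+1$, put
$$\ell_i=\rho^{2i},\qquad d_i=\eta_i\ell_i^{-1/p},\qquad\eta_i=\begin{cases}1&\text{in case (a)},\\ \ell_i^{-1/\alpha}&\text{in case (b)}.\end{cases}$$
Then $d_{i+1}\le d_i/2$. In copy $i$, the feed, short and long links have lengths $\ell_i$, $\ell_i/\rho$ and $\rho\ell_i$, respectively. Node $t_i$ has demand $d_i$, and $s_r$ has demand $d_{r+1}$.

The catalog consists of all powers of 2 from a small $Y_1$, fixed below, up to $Y_K$. The price of $Y$ is $Y^\alpha$ rounded up to a power of 2. Thus $y^\alpha\le f(y)\le4y^\alpha$ on $[Y_1,Y_K]$, and (1) holds with $\gamma=4$.

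- In case (a), let $Y_K=1$, all $B_t=0$, and $c_s=L(A)$. Every design then has $P(x)\le c_s$.
- In case (b), let $B_{s_r}=1$ and all other $B_t=\Delta$. Take $Y_K\ge8$ large enough for ampleness.

**Satisfiable formulas.** The feed links and the two paths in each copy form a tree $T$ containing $s$ and all demand nodes. In copy $i$, give the path from $s_{i-1}$ to $s_i$ conveyance $\eta_{i+1}$. Give the feed link and the short path conveyance $X_i$, rounded up to a catalog size, where $X_i=1$ in case (a) and $X_i=2\eta_i(4/\Delta)^{1/p}$ in case (b). All other links receive $Y_1$.

Let $X$ be the least of these tree conveyances. No loss exceeds $U_0=L(A)(D/X)^p$. The links outside $T$ therefore carry a total flow of at most $|A|\,Y_1(U_0/\min_eL_e)^{1/p}$. Choose $Y_1\le X$ so that this total is at most $d_{r+1}$ and so that $f(Y_1)L(A)\le\Delta^{-\beta}$. This choice does not depend on the assignment and has polynomial encoding length.

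By continuity, each tree link carries at most $d_{r+1}$ plus the demand beyond it in $T$. The path from $s_{i-1}$ to $s_i$ thus carries at most $4d_{i+1}$. Its length is at most $(\Lambda/\rho)\ell_{i+1}$, so it loses at most $4^p\Lambda/\rho\le1/(2r)$. The path from $s_{i-1}$ to $t_i$ carries at most $2d_i$ and has length at most $2\ell_i$, so it loses at most $2(2\eta_i/X_i)^p$.

In case (a), $U(x)\le2^{p+1}+1/2$, and the optimum is at most
$$(2^{p+1}+2)\,c_s .\tag{14a}$$
In case (b), the loss at $s_r$ is at most $1/2$, and no loss exceeds $1/2+\Delta/2\le\Delta$. So the design is feasible. In copy $i$, the path to $t_i$ costs at most $8\ell_iX_i^\alpha\le64\Delta^{-\beta}$, and the path to $s_i$ costs at most $4\Lambda/\rho\le\Delta^{-\beta}$. The optimum is therefore at most
$$66\,r\Delta^{-\beta}.\tag{14b}$$

**Unsatisfiable formulas.** Call a design *tame* if, for every $i$, each long link of copy $i$ carries at most $d_i/(2\Lambda)$. Let $h_i$ be the loss in the feed link of copy $i$. We claim that in a tame design
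$$\text{feed link }i\text{ carries at least }d_i/2\text{ for every }i,\qquad v(s_r)\ge\sum_{i=1}^rh_i .\tag{15}$$

Decompose the flow into paths. Those ending at $t_i$ that use a long link of copy $i$ carry at most $d_i/2$ in total. The others use the feed link and then only short links. This proves the first part of (15). It also gives a short path from $g_0$ to $g_h$ on which $v\ge v(s_{i-1})+h_i$.

The flow to $s_r$ crosses copy $i$ along a path from $s_{i-1}$ to $s_i$ on which $v\le v(s_i)$. If $v(s_i)<v(s_{i-1})+h_i$, these two paths would be node-disjoint, and the formula would be satisfiable. Hence $v(s_i)\ge v(s_{i-1})+h_i$, and (15) follows.

In case (a), suppose that $U(x)\le r$. A long link of copy $i$ then carries at most $(r/(\rho\ell_i))^{1/p}\le d_i/(2\Lambda)$, so the design is tame. By (15), $h_i\ge2^{-p}$ and $U(x)\ge2^{-p}r$. Thus every design has $U(x)\ge 2^{-p}r$, and the optimum is at least
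$$2^{-p}r\,c_s .\tag{16a}$$

In case (b), $Y^\alpha$ is a convex function of $Y^{-p}$. By Jensen's inequality, a link of length $L$ with flow $Q>0$ and loss $h$ costs at least $L^{1+\beta}Q^\alpha h^{-\beta}$, however it is split. Also $\ell_i^{1+\beta}d_i^\alpha=1$. A feasible design that is not tame therefore costs at least
$$\rho^{1+\beta}(2\Lambda)^{-\alpha}\Delta^{-\beta}\ge r^{1+\beta}.$$
A feasible tame design has $\sum_ih_i\le1$, and its feed links cost at least $\frac12\sum_ih_i^{-\beta}$. By convexity, the optimum is at least
$$\tfrac12\,r^{1+\beta}.\tag{16b}$$

Comparing (16) with (14) gives gaps of at least $r/4^{p+1}$ and $(r\Delta)^\beta/132$. Since $r\ge n/2$, the theorem follows. □

REMARK 2 (*Consequences for Branch-and-Bound*). A lower bound that comes closer to the optimum than these gaps proves the formula unsatisfiable. Hence, unless NP = coNP, such bounds cannot always have certificates that are checkable in polynomial time. This covers branch-and-bound trees of polynomial encoding length with any polynomially solvable relaxation, whatever the branching rule. □

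REMARK 3 (*Two Necessary Restrictions*). For large fixed $r$, construction (a) shows that it is NP-hard to decide whether some design has $U(x)\le2^{p+1}+1$. Feasibility itself therefore becomes NP-hard if $H$ is bounded above in pumped instances, or if ampleness is dropped in gravity instances. □

REMARK 4 (*Equal Demands*). In construction (a), replace each demand $d_i$ by $d_i/d_{r+1}$ pendant nodes of demand $d_{r+1}$, attached by links of length 1. This adds at most 1 to the losses in the satisfiable case and leaves the unsatisfiable case unchanged. There are now $n=\rho^{\Theta(r)}$ equal demands. Fixed values of $r$ exclude every constant ratio unless P = NP. Taking $r=\lceil\sqrt\Lambda\,\rceil$ gives $\log n=\Theta(\sqrt\Lambda\log\Lambda)$. This excludes the ratio $o(\log n/\log\log n)$ under the Exponential Time Hypothesis, by which 3-SAT cannot be solved in time subexponential in the number of clauses (Impagliazzo *et al.*, 2001). Theorem 2(a) gives $O(\log n)$ for such instances. □

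## 6. Summary and Conclusions

We have studied new single-source networks with a common catalog satisfying (1) and no maximum heads. Unless P = NP, the best polynomial-time ratio is of order $\kappa$ for pumped systems, and of order $(\kappa\Delta)^{\alpha/p}$ for gravity systems with an ample catalog. Neither ratio depends on the number of loops. Economies of scale, discrete sizes and the limit on pipe size cost only constant factors in the eigenvalue problem. The factor $\kappa$ arises only in passing from the eigenvalue to the pressure at the worst node.

The constants in our proofs are large, and we have made no computational tests. It would be useful to test the inequalities (2), which need no flow bounds, as cuts within branch-and-bound. The factor $\log\log n$ in Remark 4 remains to be closed. Several sources, retained pipes and link-dependent catalogs lie outside the present results.

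## References

Ahuja, R.K., Magnanti, T.L. and Orlin, J.B. (1993), *Network Flows*, Prentice Hall.

Alperovits, E. and Shamir, U. (1977), Design of Optimal Water Distribution Systems, *Water Resources Research* **13**, 885–900.

Bansal, N., Gupta, A., Krishnaswamy, R., Nagarajan, V., Pruhs, K. and Stein, C. (2012), Multicast Routing for Energy Minimization Using Speed Scaling, *Proceedings of MedAlg*.

Barta, J. (1937), Sur la vibration fondamentale d'une membrane, *C. R. Acad. Sci. Paris* **204**, 472–473.

van den Berg, M. and Carroll, T. (2009), Hardy Inequality and $L^p$ Estimates for the Torsion Function, *Bulletin of the London Mathematical Society* **41**, 980–986.

Börner, P., Klimm, M., Lutz, A., Pfetsch, M.E., Skutella, M. and Strubberg, L. (2025), Valid Cuts for the Design of Potential-based Flow Networks, arXiv:2503.22327.

Chan, P.H., Lau, L.C., Schild, A., Wong, S.C. and Zhou, H. (2019), Network Design for s-t Effective Resistance, arXiv:1904.03219.

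Eiger, G., Shamir, U. and Ben-Tal, A. (1994), Optimal Design of Water Distribution Networks, *Water Resources Research* **30**, 2637–2646.

Goemans, M.X. and Bertsimas, D.J. (1993), Survivable Networks, Linear Programming Relaxations and the Parsimonious Property, *Mathematical Programming* **60**, 145–166.

Guha, S., Meyerson, A. and Munagala, K. (2001), A Constant Factor Approximation for the Single Sink Edge Installation Problems, *Proceedings of STOC*.

Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R. and Yener, B. (2001), Provisioning a Virtual Private Network, *Proceedings of STOC*.

Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B. and Yannakakis, M. (2003), Near-Optimal Hardness Results and Approximation Algorithms for Edge-Disjoint Paths and Related Problems, *Journal of Computer and System Sciences* **67**, 473–496.

Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* **63**, 512–530.

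Khuller, S., Raghavachari, B. and Young, N. (1995), Balancing Minimum Spanning Trees and Shortest-Path Trees, *Algorithmica* **14**, 305–321.

Klimm, M., Pfetsch, M.E., Skutella, M. and Strubberg, L. (2026), Approximating the Network Design Problem for Potential-Based Flows, preprint (cited from memory).

Lau, L.C. and Zhou, H. (2022), A Spectral Approach to Network Design, *SIAM Journal on Computing* **51**, 1018–1064.

Raghunathan, A.U. (2013), Global Optimization of Nonlinear Network Design, *SIAM Journal on Optimization* **23**, 268–295.

Ravi, R. and Salman, F.S. (1999), Approximation Algorithms for the Traveling Purchaser Problem and Its Variants in Network Design, *Proceedings of ESA*.

Sherali, H.D. and Smith, E.P. (1997), A Global Optimization Approach to a Water Distribution Network Design Problem, *Journal of Global Optimization* **11**, 107–132.

Sherali, H.D., Subramanian, S. and Loganathan, G.V. (2001), Effective Relaxations and Partitioning Schemes for Solving Water Distribution Network Design Problems to Global Optimality, *Journal of Global Optimization* **19**, 1–26.

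Talwar, K. (2002), The Single-Sink Buy-at-Bulk LP Has Constant Integrality Gap, *Proceedings of IPCO*.

Tasseff, B., Bent, R., Epelman, M.A., Pasqualini, D. and Van Hentenryck, P. (2020), Exact Mixed-integer Convex Programming Formulation for Optimal Water Network Design, arXiv:2010.03422.

Wallisch, C., Benigni, A., Hartmann, C. and Kellerhals, L. (2026), Approximability of Electrical Distribution Network Reconfiguration for General Graphs, arXiv:2607.07600.

Yates, D.F., Templeman, A.B. and Boffey, T.B. (1984), The Computational Complexity of the Problem of Determining Least Capital Cost Designs for Water Supply Networks, *Engineering Optimization* **7**, 143–155.
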